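# Estimating a Function from Ergodic Samples: The Exact Spectral Condition on Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what must be known about the covariance of stationary additive noise in order to recover a measurable function from ergodic samples. Nobel and Adams showed that a known rate of decay suffices when the noise is weakly mixing and the sampling distribution is comparable to a known reference distribution. For a non-atomic reference distribution, we prove that strong consistency can be achieved over all stationary noise with spectral measure in a given family if and only if the members of the family are absolutely continuous with respect to a common Hausdorff measure. In particular, one explicit linear scheme works for all noise having a spectral density, with no rate, mixing or ergodicity assumption on the noise. We also give exact conditions for consistency in probability, and for adaptation to an unknown rate in the original weakly mixing model.

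**Keywords:** regression estimation, ergodic process, spectral measure, Hausdorff measure.

## I Introduction

This paper concerns the recovery of a Borel function $f:\mathbb R^d\to\mathbb R$ from observations

$$(X_i,Y_i)=(X_i,\,f(X_i)+Z_i),\qquad i\ge1, \tag{1}$$

where $\{X_i\}$ is stationary and ergodic with marginal distribution $\mu$, and the noise $\{Z_i\}$ is independent of $\{X_i\}$. A *scheme* is a sequence of real-valued estimates $\hat f_n(x)$, each jointly Borel in $x$ and the first $n$ observations. Errors are measured in the norm $\|\cdot\|_\mu$ of $L_2(\mu)$.

Nobel and Adams [14] found a scheme that is consistent without any assumption on the regularity of $f$ or the mixing rate of the samples. It must, however, be given a rate at which the noise correlations decay. We replace this hypothesis by one that is necessary and sufficient. What matters is how strongly the noise spectrum can concentrate on small sets. The correlations need not decay at all.

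### A Statement of Results

**Sampling processes.** Fix a Borel probability measure $\mu_0$ on $\mathbb R^d$ and $\alpha\in(0,1)$. Let $\mathcal S$ consist of the stationary ergodic processes whose marginal $\mu$ has a density satisfying

$$\frac{d\mu}{d\mu_0}\in\{0\}\cup[\alpha,\beta] \tag{2}$$

for some finite $\beta$, which may depend on $\mu$. The value $0$ is excluded in [14]. Here the support of $\mu$ may be unknown.

**Noise processes.** A *noise process* is a real, strictly stationary process with mean zero and finite variance. Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Write $|\theta|$ for the distance from $\theta$ to $0$ in $\mathbb T$, and $|I|>0$ for the length of an arc $I$. The *spectral measure* of the noise is the finite symmetric measure $\sigma$ on $\mathbb T$ with

$$EZ_iZ_{i+s}=\hat\sigma(s)=\int e(s\theta)\,d\sigma(\theta).$$

For a nonempty family $\Sigma$ of such measures, let $\mathcal N(\Sigma)$ contain every noise process with spectral measure in $\Sigma$. Any prior knowledge about the noise covariance can be expressed in this form.

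A scheme is *strongly consistent* for a family $\mathcal N$ of noise processes if $\|\hat f_n-f\|_\mu\to0$ almost surely whenever $\{X_i\}\in\mathcal S$, $\{Z_i\}\in\mathcal N$ and $f\in L_2(\mu)$. It is *weakly consistent* if the convergence holds in probability.

**Small sets of frequencies.** A *gauge* is a nondecreasing function $h:(0,\infty)\to(0,\infty)$ with $h(0+)=0$. A set is *$h$-null* if it has countable covers by arcs $I_j$ with $\sum_jh(|I_j|)$ arbitrarily small, that is, if its Hausdorff $h$-measure is zero. A measure is *$h$-continuous* if it vanishes on all $h$-null Borel sets.

Given positive numbers $r=(r_1,r_2,\ldots)$, call a sequence $E_1,E_2,\ldots\subseteq\mathbb T$ *$r$-thin* if each $E_k$ is a union of at most $k$ arcs, each of length at most $r_k$.

**Theorem 1** *If $\mu_0$ is non-atomic, the following are equivalent for every $\Sigma$.*

*(a) Some scheme is strongly consistent for $\mathcal N(\Sigma)$.*

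*(b) There is a gauge $h$ such that every $\sigma\in\Sigma$ is $h$-continuous.*

*(c) There is a sequence $r$ such that $\sigma(\limsup_kE_k)=0$ for every $\sigma\in\Sigma$ and every $r$-thin sequence $\{E_k\}$.*

*The implication (b)$\Rightarrow$(a) holds for every $\mu_0$, with the estimates of Section II.*

A known decay rate always provides a gauge (Proposition 1 below), so Theorem 1 contains the main theorem of [14]. It also covers large families for which no rate is available.

**Corollary 1** *One scheme, depending only on $\mu_0$ and $\alpha$, is strongly consistent for all noise processes whose spectral measure vanishes on Borel sets of Hausdorff dimension zero. This includes every noise process with a spectral density.*

**Examples:** The corollary covers every moving average of stationary white noise with square summable coefficients. The correlations it permits can decay arbitrarily slowly, because every convex sequence decreasing to zero is the Fourier sequence of a spectral density [20, Ch. V]. It also covers noise whose spectral measure is the middle-thirds Cantor measure, for which $\hat\sigma(3^m)=\hat\sigma(1)\ne0$ for all $m$.

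For consistency in probability, the almost everywhere convergence in (c) is replaced by convergence in measure.

**Theorem 2** *If $\mu_0$ is non-atomic, a weakly consistent scheme for $\mathcal N(\Sigma)$ exists if and only if there is a sequence $r$ such that*

$$\sigma(E_k)\to0\quad\text{for every }\sigma\in\Sigma\text{ and every $r$-thin sequence }\{E_k\}. \tag{3}$$

*The condition is sufficient for every $\mu_0$.*

These theorems describe what can be done with knowledge of the covariance alone, and their necessity proofs use non-ergodic noise. If the noise is also known to be ergodic, the conditions remain sufficient, but we do not claim that they are necessary. For the weakly mixing families of [14], Theorem 3 in Section III gives a separate exact answer.

### B Connection to Previous Work

No regression scheme is consistent for all ergodic processes [13]. Positive results under known regularity bounds on $f$ appear in [12, 18]. Hanneke [7] studies arbitrary measurable targets under general sampling processes, with noiseless or conditionally independent responses. He shows that no inductive rule succeeds under every process for which some rule does. His online rule [8] allows dependent responses, but controls average prediction loss rather than $\|\hat f_n-f\|_\mu$. Long-range dependent errors have been studied for fixed and independent designs [6, 19], and the variance of least squares projections under dependent errors is treated in [4]. The closest result to ours is that of [14], and we know of no later relaxation of its noise hypothesis in this setting.

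Several of our tools are borrowed. Lemma 5 is due to Rogers and Taylor [15]. Its combination with a Fourier estimate of Strichartz type [17] follows Last's work on quantum dynamics [11], extended to general gauges in [10]. The proof of Lemma 4 uses Gallagher's argument for the large sieve [5]. The passage from sequences of arcs to gauges goes back to Besicovitch [2], and Theorem 3(a) is in the spirit of the Blum–Hanson theorem [3]. As in [1, 13], our negative results defeat a scheme by repeatedly imitating data on which it must succeed.

### C Outline

Section II defines the estimates. Section III treats noise described by decay rates. The theorems are proved in Section IV.

## II Description of the Estimates

Choose nested finite Borel partitions $\pi_0=\{\mathbb R^d\},\pi_1,\pi_2,\ldots$ that generate the Borel sets and satisfy $|\pi_k|\le k+1$. These can be obtained by splitting one cell at a time. Write $\pi_k[x]$ for the cell of $\pi_k$ containing $x$. Choose also a *schedule* of integers $n_1<n_2<\cdots$, and let $\nu_k$ be the empirical distribution of $X_1,\ldots,X_{n_k}$.

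Call a cell $A\in\pi_0\cup\cdots\cup\pi_k$ *heavy at stage $k$* if

$$\nu_k(A)>\frac\alpha2\,\mu_0(A).$$

Since $\mathbb R^d$ is heavy, every $x$ lies in a smallest heavy cell $A_k(x)$. For $v\in\mathbb R^{n_k}$ put

$$T_kv(x)=\frac{\sum_{i\le n_k}v_i\,I\{X_i\in A_k(x)\}}{\sum_{i\le n_k}I\{X_i\in A_k(x)\}}.$$

The estimates are $\hat f_n=0$ for $n<n_1$, and

$$\hat f_n=T_k(Y_1,\ldots,Y_{n_k})\qquad\text{for }n_k\le n<n_{k+1}. \tag{4}$$

They are linear in the responses and, unlike those of [14], need no estimate of the noise variance. Knowledge of the noise enters only through the schedule. For Theorem 1 we take any schedule with

$$\sum_k|\pi_k|\,h(10/n_k)<\infty. \tag{5}$$

To obtain Corollary 1, take $h(u)=(\log(2+1/u))^{-3}$ and $n_k=2^k$, so that (5) holds. For every $s>0$ we have $u^s\le C_sh(u)$ on $(0,1]$. Hence every $h$-null set has Hausdorff dimension zero.

## III Covariance Envelopes

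An *envelope* is a nonincreasing sequence $\kappa$ with $\kappa(0)=1$ and $\kappa(s)\to0$. As in [14], let $\mathcal N(\kappa)$ denote the weakly mixing noise processes with $|\hat\sigma(s)|\le\hat\sigma(0)\kappa(s)$ for all $s\ge0$. The normalization $\kappa(0)=1$ loses nothing, as correlations are bounded by one. Mixing and weak mixing are meant in the sense of ergodic theory.

For a sequence $\rho$, write $\bar\rho(m)=m^{-1}\sum_{l=0}^{m-1}\rho(l)$.

**Lemma 1** *Let $\rho(l)=\sup_{s\ge l}|\hat\sigma(s)|$. For all integers $m,q\ge1$ and all $\theta_0\in\mathbb T$,*

$$\sigma\{\theta:|q(\theta-\theta_0)|\le1/(6m)\}\le8\bar\rho(m).$$

**Proof:** The function $|m^{-1}\sum_{l=1}^me(lq(\theta-\theta_0))|^2$ is at least $1/4$ on this set, because each exponential has real part at least $1/2$ there. Its $\sigma$-integral is at most $m^{-2}\sum_{l,l'}\rho(|l-l'|)\le2\bar\rho(m)$. ♣

**Proposition 1** *For each envelope $\kappa$ there is a gauge $h$ such that $\sigma$ is $h$-continuous whenever $|\hat\sigma(s)|\le C\kappa(s)$ for some $C$ and all $s\ge0$.*

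**Proof:** Put $h(u)=\bar\kappa(\max\{1,\lfloor1/(6u)\rfloor\})$. Lemma 1 with $q=1$ gives $\sigma(I)\le8Ch(|I|)$ when $|I|\le1/6$. For longer arcs the same bound follows from $\sigma(\mathbb T)\le C$. Summing over covers shows that $\sigma$ vanishes on $h$-null sets. ♣

The next result determines how far the envelope in [14] can be left unknown.

**Theorem 3** *Let $\mu_0$ be non-atomic.*

*(a) One scheme is weakly consistent for all noise processes whose covariances tend to zero.*

*(b) Let $\mathcal K$ be a nonempty family of envelopes. A strongly consistent scheme for $\bigcup_{\kappa\in\mathcal K}\mathcal N(\kappa)$ exists if and only if there is an envelope $\kappa^*$ such that each $\kappa\in\mathcal K$ is bounded by a constant multiple of $\kappa^*$. Moreover, no scheme is strongly consistent for all bounded mixing noise.*

*(c) No scheme is weakly consistent for all bounded weakly mixing noise.*

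Parts (a) and (b) show that the conditions of Theorems 1 and 2 differ. Part (b) also shows that Corollary 1 cannot be obtained by adapting to the envelope.

## IV Derivations

For $v\in\mathbb R^n$ let $\|v\|_n^2=n^{-1}\sum_iv_i^2$. Operators and norms applied to an infinite sequence act on its initial segment of the appropriate length. We write $g(X)$ for the sequence $\{g(X_i)\}$.

Let $P_k$ be the orthogonal projection of $\mathbb R^{n_k}$ onto the vectors $g(X)$ with $g$ constant on the cells of $\pi_k$. It depends only on the samples, and its rank is at most $|\pi_k|$.

**Lemma 2** *For every $v\in\mathbb R^{n_k}$, $\ \|T_kv\|_\mu^2\le(8\beta/\alpha)\,\|P_kv\|_{n_k}^2$.*

**Proof:** Let $m_j(x)$ be the average of $v_i$ over those $i\le n_k$ with $X_i\in\pi_j[x]$. Under $\nu_k$ the functions $m_0,\ldots,m_k$ form a martingale. With $M=\max_{j\le k}|m_j|$, Doob's inequality gives

$$\int M^2d\nu_k\le4\int m_k^2\,d\nu_k=4\|P_kv\|_{n_k}^2.$$

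Fix $t>0$ and consider the heavy cells on which the average of $v$ exceeds $t$ in absolute value. The maximal such cells are disjoint and cover $\{|T_kv|>t\}$, and $M>t$ on each of them. Since they are heavy,

$$\mu_0\{|T_kv|>t\}\le(2/\alpha)\,\nu_k\{M>t\}.$$

Multiply by $2t$, integrate over $t$, and use $\mu\le\beta\mu_0$. ♣

**Lemma 3** *If $\{X_i\}\in\mathcal S$ and $f\in L_2(\mu)$, then $\|T_kf(X)-f\|_\mu\to0$ almost surely, for every schedule.*

**Proof:** First let $g$ be constant on the cells of some $\pi_l$. For $j\ge l$, let $D_j$ be the union of the cells $A\in\pi_j$ with $\mu(A)>(\alpha/2)\mu_0(A)$. By martingale convergence, $\mu(\pi_j[x])/\mu_0(\pi_j[x])$ tends to $d\mu/d\mu_0$ almost everywhere. Thus (2) gives $\mu(D_j)\to1$.

For fixed $j$, the ergodic theorem shows that almost surely all the cells forming $D_j$ are heavy at every sufficiently late stage. At such stages $T_kg(X)=g$ on $D_j$. Since $|T_kg(X)|\le\sup|g|$ everywhere, it follows that $\|T_kg(X)-g\|_\mu\to0$ almost surely.

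Now apply Lemma 2 to $(f-g)(X)$, and the ergodic theorem to $(f-g)^2$. Almost surely,

$$\limsup_k\|T_kf(X)-f\|_\mu\le\big(1+\sqrt{8\beta/\alpha}\,\big)\|f-g\|_\mu.$$

Such functions $g$ are dense in $L_2(\mu)$, which completes the proof. ♣

Call the arcs $[l/n,(l+1)/n)$, $0\le l<n$, the *$n$-arcs*.

**Lemma 4** *Let $\{Z_i\}$ have spectral measure $\sigma$, and let $P$ be an orthogonal projection of rank $p$ on $\mathbb R^n$. For every Borel set $G\subseteq\mathbb T$,*

$$E\|PZ\|_n^2\le\sigma(G^c)+14\,p\max_{I\text{ an }n\text{-arc}}\sigma(G\cap I).$$

**Proof:** Let $a_1,\ldots,a_p$ be a Euclidean orthonormal basis of the range of $P$, and put $Q_j(\theta)=\sum_{i=1}^na_{j,i}\,e(i\theta)$. Then

$$E\|PZ\|_n^2=\int\frac1n\sum_j|Q_j|^2\,d\sigma.$$

By Bessel's inequality the integrand is at most $1$, so $G^c$ contributes at most $\sigma(G^c)$. On each $n$-arc $I$,

$$\sup_I|Q_j|^2\le n\int_I|Q_j|^2d\theta+2\int_I|Q_jQ_j'|\,d\theta.$$

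Parseval's identity gives $\int|Q_j|^2d\theta=1$ and $\int|Q_j'|^2d\theta\le(2\pi n)^2$. By the Cauchy–Schwarz inequality, $\sum_I\sup_I|Q_j|^2\le(1+4\pi)n\le14n$. This bounds the contribution of $G$ as claimed. ♣

**Lemma 5** (Rogers and Taylor) *If $\sigma$ is $h$-continuous and $\epsilon>0$, there are a closed symmetric set $G$ and $C<\infty$ such that $\sigma(G^c)<\epsilon$ and $\sigma(G\cap I)\le Ch(10/n)$ for every $n$-arc $I$, $n\ge3$.*

**Proof:** Let $O_C$ be the union of the open arcs $I$ with $\sigma(I)>Ch(5|I|)$. It is open and symmetric, and decreases as $C$ grows. By the Vitali covering lemma, there are disjoint arcs $I_j$ of this kind whose fivefold enlargements cover $O_C$. They satisfy $\sum_jh(5|I_j|)\le\sigma(\mathbb T)/C$. Hence $\bigcap_CO_C$ is $h$-null, and $\sigma(O_C)<\epsilon$ for some $C$.

Put $G=O_C^c$. An $n$-arc meeting $G$ lies in an open arc of length $2/n$ that meets $G$, and the latter has mass at most $Ch(10/n)$. ♣

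### A Sufficiency in Theorems 1 and 2

By linearity and Lemmas 2 and 3, it is enough to show that $\|P_kZ\|_{n_k}\to0$, almost surely for Theorem 1 and in probability for Theorem 2. As the noise is independent of the samples, Lemma 4 applies to $P_k$ after conditioning on $\{X_i\}$.

Assume condition (b) of Theorem 1 and choose a schedule satisfying (5). Fix $\epsilon>0$ and take $G$ and $C$ from Lemma 5. Extend the noise to a two-sided stationary process, still independent of the samples.

The map $Z_i\mapsto e(i\theta)$ extends to an isometry from the closed linear span of the noise onto $L_2(\sigma)$. Let $Z_i'$ correspond to $I_G(\theta)e(i\theta)$, and put $Z_i''=Z_i-Z_i'$. Both processes are real because $G$ is symmetric. Each is obtained by applying a fixed function to the shifts of $Z$, so each is strictly stationary and independent of the samples. Their spectral measures are the restrictions of $\sigma$ to $G$ and $G^c$.

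Lemma 4 and (5) give

$$\sum_{k\ge3}E\|P_kZ'\|_{n_k}^2\le14C\sum_k|\pi_k|\,h(10/n_k)<\infty.$$

Thus $\|P_kZ'\|_{n_k}\to0$ almost surely, and therefore

$$\limsup_k\|P_kZ\|_{n_k}^2\le\lim_n\|Z''\|_n^2\quad\text{almost surely}.$$

By Birkhoff's theorem the limit on the right exists and has expectation $\sigma(G^c)<\epsilon$. Since $\epsilon$ is arbitrary, the left side vanishes almost surely. This proves (b)$\Rightarrow$(a).

Now assume (3). Put $m_k=k|\pi_k|$ and choose a schedule with $1/n_k\le r_{m_k}$. Given $\sigma\in\Sigma$, let $F_k$ be the union of the $n_k$-arcs of mass greater than $\sigma(\mathbb T)/m_k$. There are at most $m_k$ such arcs, so $F_k$ is the $m_k$th term of an $r$-thin sequence. Lemma 4 with $G=F_k^c$ gives

$$E\|P_kZ\|_{n_k}^2\le\sigma(F_k)+14\,\sigma(\mathbb T)/k\to0.\qquad♣$$

### B Mistaking a Sinusoid for a Signal

If the sampling process encodes a rotation by $\theta$, a sinusoid of frequency $\theta$ is a function of the current sample. A scheme that is consistent without noise must eventually treat that sinusoid as signal. The next proposition makes this observation uniform in $\theta$. In this subsection $\|\cdot\|=\|\cdot\|_{\mu_0}$.

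**Proposition 2** *Let $\mu_0$ be non-atomic, and let $\{\hat f_n\}$ be weakly consistent when $Z\equiv0$. There is a sequence $r$ with the following property. For each $r$-thin sequence $\{E_k\}$ there are times $t_k\ge k$, random elements $J$ and $B$, a bounded function $f_B$ determined by $B$, and a process $X=\{X_i\}$ such that:*

*(i) Given $(J,B)$, the process $X$ is stationary and ergodic with marginal $\mu_0$.*

*(ii) Let $\Phi$ be uniform on $\mathbb T$ and independent of $(J,B,X)$. For every $k$, every $\theta\in E_k$ and every $a\in\{1,\ldots,k\}$, the estimates computed from*

$$Y_i=f_B(X_i)+a\cos2\pi(i\theta+\Phi) \tag{6}$$

*satisfy $\mathbb P\{\|\hat f_{t_k}-f_B\|>1/4\}\ge1/2$.*

**Proof:** Any two non-atomic standard Borel probability spaces are Borel isomorphic [9, Theorem 17.41]. We may therefore write points as $x=(u,w^1,w^2,\ldots)$, with $u\in[0,1]$ and $w^k\in\{0,1\}^{\mathbb N}$, and take $\mu_0$ to be the product of Lebesgue measure and fair coin measures. Let $B$ be a Brownian motion on $[0,1]$, independent of everything else, and put $f_B(x)=B(u)$.

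*Step 1: a family of sampling processes.* Suppose we are given vectors $\vartheta^k\in\mathbb T^k$, $k\ge1$, and integers $1=N_0\le N_1\le\cdots$. Let $H$ be the closed subgroup of $\prod_k\mathbb T^k$ generated by $\vartheta=(\vartheta^1,\vartheta^2,\ldots)$. Let $S_0$ have the Haar distribution on $H$, and put

$$S_i=(S_i^1,S_i^2,\ldots)=S_0+i\vartheta.$$

This process is stationary and ergodic. The law of its first $k$ components depends only on $\vartheta^1,\ldots,\vartheta^k$.

We recode the components by the distributional transform [16]. Identify $\mathbb T^k$ with a Borel subset of $[0,1]$, and let $F$ be the conditional distribution function of $S_i^k$ given $S_i^1,\ldots,S_i^{k-1}$. Using fresh independent uniform variables $R_i^k$, set

$$V_i^k=F(S_i^k-)+R_i^k\big(F(S_i^k)-F(S_i^k-)\big).$$

Conditionally on $(S_i^j,R_i^j)_{j<k}$, the variable $V_i^k$ is uniform, and $S_i^k=F^{-1}(V_i^k)$ almost surely. Hence, for fixed $i$, the variables $V_i^1,V_i^2,\ldots$ are independent and uniform. By induction, $S_i^k$ is almost surely a fixed Borel function of $V_i^1,\ldots,V_i^k$.

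Next we hide the digits of $V_i^k$. Divide the coordinates of $w^k$ into blocks of sizes

$$\ell_{k,m}=2^{N_{k-1}}\,4^{k+m+3},\qquad m\ge1.$$

Independently for each $(k,m)$, choose a position $J_{k,m}$ uniformly from the $m$th block. The same positions $J=\{J_{k,m}\}$ are used at all times. Form $W_i^k\in\{0,1\}^{\mathbb N}$ by writing the $m$th binary digit of $V_i^k$ in position $J_{k,m}$, for each $m$, and fresh independent fair bits elsewhere. With fresh independent uniform variables $U_i$, put

$$X_i=(U_i,W_i^1,W_i^2,\ldots).$$

Define $X^{(k)}$ in the same way, except that $W_i^j$ consists entirely of fresh fair bits for $j>k$. Its construction involves only $\vartheta^1,\ldots,\vartheta^k$ and $N_0,\ldots,N_{k-1}$.

For each fixed $J$, both $X$ and $X^{(k)}$ have marginal $\mu_0$. Both are factors of the product of an ergodic rotation and an i.i.d. process, so both are stationary and ergodic. This gives (i).

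*Step 2: later components are nearly invisible.* We claim that, with $J$ averaged out,

$$d_{TV}\big((X_i)_{i\le N_k},\,(X_i^{(k)})_{i\le N_k}\big)\le1/16, \tag{7}$$

where $d_{TV}$ is the largest difference between the probabilities that the two laws assign to an event.

Condition on all the variables $S,R,U$ and $W^1,\ldots,W^k$. The blocks $(j,m)$ with $j>k$ are then independent. Over $N=N_k$ times, such a block is an $N\times\ell_{j,m}$ array of fair bits in which one uniformly chosen column is replaced by a fixed vector $v$. Its density with respect to fair bits is

$$\frac{2^N}{\ell_{j,m}}\sum_l I\{\text{column }l\text{ equals }v\}.$$

Under fair bits this has mean one and variance $(2^N-1)/\ell_{j,m}$. Since $N\le N_{j-1}$, the block is within total variation distance $\frac12(2^N/\ell_{j,m})^{1/2}\le2^{-j-m-4}$ of fair bits. Summing over $j$ and $m$ proves (7).

*Step 3: failure near an encoded frequency.* Use $X^{(k)}$ as the sampling process in (6), with $\Phi$ independent of all the variables above, and put

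$$p_n(\theta,a)=\mathbb P\{\|\hat f_n-f_B\|>1/4\}.$$

Suppose first that $\theta$ is a coordinate of $\vartheta^k$. The corresponding coordinate of $S_i^k$ is $\xi_i=\xi_0+i\theta$. The variable $\Psi=\Phi-\xi_0$ is uniform and independent of $(S,J,B,X^{(k)})$. Given $J$, one can recover $\xi_i$ from $X_i^{(k)}$. Hence, almost surely,

$$a\cos2\pi(i\theta+\Phi)=a\cos2\pi(\xi_i+\Psi)=g(X_i^{(k)})$$

for a bounded Borel function $g$ determined by $(J,\Psi)$.

Conditionally on $(J,B,\Psi)$, the data are therefore noiseless ergodic samples of $f_B+g$. By hypothesis, $\|\hat f_n-f_B-g\|\to0$ in probability. As $\xi_0$ has the Haar distribution on a closed subgroup of $\mathbb T$, the mean of $e(2\xi_0)$ is $0$ or $1$. Accordingly $\|g\|^2$ equals $a^2/2$ or $a^2\cos^22\pi\Psi$. In both cases $\mathbb P\{\|g\|\ge1/2\}\ge2/3$, so

$$\liminf_np_n(\theta,a)\ge2/3\quad\text{for every coordinate }\theta\text{ of }\vartheta^k. \tag{8}$$

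We also claim that $p_n(\cdot,a)$ is lower semicontinuous on $\mathbb T$, although the scheme is merely measurable. If $\phi$ is Borel on $\mathbb R^n$ and $\zeta$ has a Lebesgue density, then $z\mapsto\phi(\zeta+z)$ is continuous in probability. This follows from Lusin's theorem and the continuity of translation in $L_1$. Given the samples and $\Phi$, the vector $\zeta=(B(U_1),\ldots,B(U_n))$ has a density, since the $U_i$ are almost surely distinct and positive.

Consequently, if $\theta_l\to\theta$, the estimate $\hat f_n(x)$ computed with frequency $\theta_l$ converges in $\mathbb P\times\mu_0$-measure to the one computed with $\theta$. Every subsequence has a further subsequence along which it converges almost everywhere. Applying Fatou's lemma first to $\mu_0$ and then to $\mathbb P$ gives $\liminf_lp_n(\theta_l,a)\ge p_n(\theta,a)$, as claimed.

By (8) and lower semicontinuity, there are $n\ge k$ and $\rho>0$ such that

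$$p_n(\theta,a)>5/8\quad\text{whenever }a\in\{1,\ldots,k\}\text{ and }\theta\text{ is within }2\rho\text{ of a coordinate of }\vartheta^k. \tag{9}$$

Both $n$ and $\rho$ depend only on $\vartheta^1,\ldots,\vartheta^k$ and $N_0,\ldots,N_{k-1}$.

*Step 4: compactness.* We define recursively $N_k$, $r_k$ and a finite set $\mathcal L_k$ of lists $(\vartheta^1,\ldots,\vartheta^k)$. Let $\mathcal L_0$ contain only the empty list.

For each list in $\mathcal L_{k-1}$ and each $\vartheta^k\in\mathbb T^k$, choose $n$ and $\rho$ as in (9). With the list held fixed, the open balls of radius $\rho$ about the points $\vartheta^k$, in the maximum metric, cover $\mathbb T^k$. Select a finite subcover, and put the corresponding extended lists into $\mathcal L_k$. Let $r_k$ be the smallest $\rho$ attached to a member of $\mathcal L_k$. Let $N_k$ be the maximum of $N_{k-1}$ and the values of $n$ attached to these members. The sequence $r$ depends only on the scheme and $\mu_0$.

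Now let $\{E_k\}$ be $r$-thin, and suppose that a list in $\mathcal L_{k-1}$ has been selected. Form a vector in $\mathbb T^k$ whose coordinates include a point from each arc of $E_k$. This vector lies in a ball of the subcover belonging to the selected list. Append the center $\vartheta^k$ of that ball to the list, and let $t_k$ be the attached value of $n$.

Every point of $E_k$ is within $r_k+\rho\le2\rho$ of a coordinate of $\vartheta^k$, so (9) applies to it. Build $X$ from the resulting infinite list. The event in (ii) depends only on $B$, $\Phi$ and the first $t_k\le N_k$ samples, and $(B,\Phi)$ is independent of the samples. By (7) and (9), its probability is at least $5/8-1/16>1/2$. ♣

### C Necessity in Theorems 1 and 2

Suppose that a scheme is weakly consistent for $\mathcal N(\Sigma)$. Given a nonzero $\sigma\in\Sigma$, put $s=\sigma(\mathbb T)$ and choose a positive integer $a$ with $a^2>2s$. Take independent variables $\Theta\sim\sigma/s$, $\Phi$ uniform on $\mathbb T$, and $\eta\in\{0,1\}$ with $\mathbb P\{\eta=1\}=2s/a^2$. Then

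$$Z_i=\eta\,a\cos2\pi(i\Theta+\Phi) \tag{10}$$

is a noise process with spectral measure $\sigma$. It vanishes identically on $\{\eta=0\}$, an event of positive probability that is independent of the samples. So the scheme is weakly consistent when $Z\equiv0$. If $\Sigma=\{0\}$, this is immediate.

Let $r$ be given by Proposition 2, and let $\{E_k\}$ be $r$-thin. Observe the resulting $f_B$ along $X$, with the noise (10) independent of $(J,B,X)$. Put $F_k=\{\|\hat f_{t_k}-f_B\|_{\mu_0}>1/4\}$. For $k\ge a$ and $\theta\in E_k$, property (ii) says that

$$\mathbb P\{F_k\mid\eta=1,\Theta=\theta\}\ge1/2.$$

If $\theta$ lies in infinitely many $E_k$, Fatou's lemma gives the same bound for $\limsup_kF_k$. Integrating over $\eta$ and $\Theta$,

$$\mathbb P(F_k)\ge\frac{\sigma(E_k)}{a^2}\quad(k\ge a),\qquad\quad\mathbb P(\limsup_kF_k)\ge\frac{\sigma(\limsup_kE_k)}{a^2}.$$

By (i), the consistency of the scheme applies conditionally on $(J,B)$. Thus $\mathbb P(F_k)\to0$, which proves (3) and completes the proof of Theorem 2. If the scheme is strongly consistent, then $\mathbb P(\limsup_kF_k)=0$. This proves (a)$\Rightarrow$(c) in Theorem 1.

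It remains to prove (c)$\Rightarrow$(b). We may shrink the $r_k$ so that they decrease strictly to zero. Choose a strictly increasing gauge with $h(r_k)=1/k$, and let $E$ be a nonempty $h$-null Borel set. For each $m\ge1$, cover $E$ by arcs whose $h$-values sum to less than $2^{-m}$. List all these arcs, with multiplicity, as $I_1,I_2,\ldots$ in order of nonincreasing length. Then $kh(|I_k|)\le1$, so $|I_k|\le r_k$ and $\{I_k\}$ is $r$-thin. Since $E\subseteq\limsup_kI_k$, condition (c) gives $\sigma(E)=0$ for every $\sigma\in\Sigma$. ♣

### D Proof of Theorem 3

For (a), let $r_k=(12k)^{-k-1}$ and let $\{E_k\}$ be $r$-thin. Choose a point $\theta_j$ in each arc of $E_k$. By Dirichlet's approximation theorem there is a positive integer $q\le(12k)^k$ with $|q\theta_j|\le1/(12k)$ for all $j$. Then $|q\theta|\le1/(6k)$ on $E_k$, and Lemma 1 gives $\sigma(E_k)\le8\bar\rho(k)$. This tends to zero if $\hat\sigma(s)\to0$, so Theorem 2 applies.

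Sufficiency in (b) follows from Proposition 1 and Theorem 1. The remaining statements concern families that contain $Z\equiv0$. We therefore fix a scheme that is weakly consistent without noise, and construct noise on which it fails.

*The sampling process.* Identify $(\mathbb R^d,\mu_0)$ with the 2-adic integers under Haar measure, and use the ergodic process $X_i=X_0+i$ with $X_0\sim\mu_0$.

Put $L_0=1$. Given $L_{k-1}$, choose a power of two $q_k\ge2^{k+1}L_{k-1}$. Only finitely many functions $g$ with values $\pm1$ depend on $x$ through $x\bmod q_k$. Hence there is $N_k\ge q_k$ for which the following event $G_k$ has probability at least $1-2^{-k}$: for every such $g$, the estimate computed from $(X_i,g(X_i))_{i\le N_k}$ is at distance less than $1/2$ from $g$. Put $L_k=2q_kN_k$.

Let $D_k$ be the set of sign sequences whose terms $1,\ldots,N_k$ have period $q_k$. If $f=0$ and $Z\in D_k$, the first $N_k$ observations are noiseless samples of one of these functions $g$, and $\|g\|_{\mu_0}=1$. Thus, for $f=0$,

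$$\|\hat f_{N_k}-f\|_{\mu_0}>1/2\quad\text{on }G_k\cap\{Z\in D_k\}. \tag{11}$$

*The noise.* Let $\delta_1,\delta_2,\ldots\in[0,1]$, and let $Z^{(0)}$ consist of independent fair signs. To obtain $Z^{(k)}$ from $Z^{(k-1)}$, divide the integers into blocks of length $L_k$ with a uniform random offset. Mark each block independently with probability $\delta_k$, and fill the blocks independently as follows.

- An unmarked block receives a copy of $(Z^{(k-1)}_1,\ldots,Z^{(k-1)}_{L_k})$.
- A marked block receives one copy of $(Z^{(k-1)}_1,\ldots,Z^{(k-1)}_{q_k})$, repeated periodically.

The process $Z^{(k)}$ is stationary with mean zero. Subdivide each block into pieces of length $q_k$, and call an interval *uncut* if it lies within one piece. An interval of length $m$ is cut with probability at most $m/q_k$. Given the offset and the marks, the law of $Z^{(k)}$ on an uncut interval is that of $Z^{(k-1)}$.

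It follows that the $m$-dimensional laws of $Z^{(k)}$ and $Z^{(k-1)}$ are within $m/q_k$ in total variation. They therefore converge to those of a stationary, mean zero sign process $Z$, and

$$d_{TV}\big((Z_i)_{1\le i\le2L_k},\,(Z_i^{(k)})_{1\le i\le2L_k}\big)\le\sum_{j>k}\frac{2L_k}{q_j}\le2^{-k}. \tag{12}$$

We take $Z$ independent of $X$, and establish three properties.

*Covariances.* Let $c_j$ and $c$ be the covariance functions of $Z^{(j)}$ and $Z$, and let $L_{k-1}\le s<L_k$. Then $c_{k-1}(s)=0$. For $k=1$ this holds by independence, and for $k>1$ because two times at distance $s$ lie in different blocks of stage $k-1$. At stage $k$, only a common marked block can contribute, so $|c_k(s)|\le\delta_k$.

For $j>k$, the covariance at lag $s$ given the offset and marks of stage $j$ is $c_{j-1}(s)$, or $0$, or $c_{j-1}(q_j-s)$. The last value is zero because $q_j-s\ge L_{j-1}$. Hence $|c_j(s)|\le|c_{j-1}(s)|$, and

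$$|c(s)|\le\delta_k\quad\text{for }L_{k-1}\le s<L_k. \tag{13}$$

*Mixing.* Fix $m$, and consider the windows $[1,m]$ and $[s+1,s+m]$, where $L_{k-1}\le s<L_k$ and $k$ is large. Condition on the offset and marks of stage $k$. Except with probability $\delta_k+2m/q_k$, both windows are uncut and lie either in different blocks or in one unmarked block. In the first case their contents are independent, each with the $m$-dimensional law of $Z^{(k-1)}$. In the second case they have the same joint law as under $Z^{(k-1)}$.

Under $Z^{(k-1)}$, except with probability $2m/q_{k-1}$, the windows are uncut at stage $k-1$ and lie in different blocks. Their contents are then independent, each with the $m$-dimensional law of $Z^{(k-2)}$.

Together with (12), this shows that under $Z$ the joint law of the two windows is within $\delta_k+o(1)$ of the product of its marginals, uniformly in $s$ as $k\to\infty$. Thus $Z$ is mixing if $\delta_k\to0$. If only $\liminf_k\delta_k=0$, then $Z$ mixes along a sequence of lags. This rules out nonconstant eigenfunctions of the shift, so $Z$ is weakly mixing.

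*Periodic windows.* With probability at least $\delta_k/2$, the interval $[1,N_k]$ lies in one marked block of stage $k$, in which case $Z^{(k)}\in D_k$. By (12),

$$\mathbb P\{Z\in D_k\}\ge\delta_k/2-2^{-k}. \tag{14}$$

Fix $K$, and put $b_k=\mathbb P\{Z^{(k)}\notin D_K\cup\cdots\cup D_k\}$. For $k>K$, the sets $D_K,\ldots,D_{k-1}$ depend only on the interval $[1,N_{k-1}]$, which is cut at stage $k$ with probability at most $2^{-k}$. Conditioning on the offset and marks gives

$$b_k\le(1-\delta_k/2)\,b_{k-1}+2^{-k}.$$

If $\sum_k\delta_k=\infty$, then $b_k\to0$. Since $K$ is arbitrary, (12) yields

$$\sum_k\delta_k=\infty\quad\Longrightarrow\quad\mathbb P\{Z\in D_k\text{ infinitely often}\}=1. \tag{15}$$

*Conclusion.* Suppose that the scheme is strongly consistent for the bounded mixing members of $\bigcup_{\kappa\in\mathcal K}\mathcal N(\kappa)$. Given $\kappa\in\mathcal K$, take $\delta_k=\kappa(L_k)$. Then $Z$ is mixing, and (13) shows that $Z\in\mathcal N(\kappa)$. By the Borel–Cantelli lemma, almost surely $G_k$ occurs for all large $k$. Hence (11) and (15) force $\sum_k\kappa(L_k)<\infty$.

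By monotonicity, $k\kappa(L_k)$ is bounded. So $\kappa$ is bounded by a multiple of the envelope $\kappa^*$ that equals $1$ on $[0,L_1)$ and $1/k$ on $[L_k,L_{k+1})$. The numbers $L_k$ do not depend on $\kappa$, and necessity in (b) follows. For any envelope $\kappa^*$, the envelope $\max\{\kappa^*(s),1/(s+1)\}^{1/2}$ is not bounded by a multiple of $\kappa^*$. Taking $\mathcal K$ to be the family of all envelopes therefore gives the last assertion of (b).

For (c), take $\delta_k=0$ for odd $k$ and $\delta_k=1$ for even $k$. Then $Z$ is weakly mixing. By (11) and (14), for every even $k$ the error at time $N_k$ exceeds $1/2$ with probability at least $1/2-2^{1-k}$. So the scheme is not weakly consistent for this noise. ♣
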